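# Polynomial Chaos Surrogates for LQR: An Exact Stability Criterion, and Undecidability with Three Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the total-degree polynomial chaos (Galerkin) surrogate of a linear quadratic regulator (LQR) problem is valid, with no restriction on the size of the uncertainty. The parameters are independent, with almost everywhere positive densities on a box, and the system matrices are analytic. The high-order surrogates are shown to be uniformly exponentially stable if and only if the plant and one edge operator per parameter are stable. The surrogate cost then converges geometrically. For one parameter and polynomial data with rational coefficients, this criterion is decidable. The main result is that, with three uniform parameters entering quadratically or five entering affinely, the surrogate of a stable plant can simulate any two-counter program. Hence no algorithm decides whether the surrogates are eventually stable, or whether their LQR cost converges to the true cost. Even among instances that converge geometrically, the order needed to reach convergence has no computable bound.

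## I. Introduction

Polynomial chaos theory (PCT) replaces a linear system with time-invariant random parameters by a larger deterministic system for its expansion coefficients. This surrogate underlies many methods for LQR and robust control under probabilistic uncertainty [1]–[3]. Their use rests on the expectation that a sufficiently high order reproduces the stability and the cost of the plant.

That expectation has been justified under additional hypotheses. Cui and Braatz [1] optimize the surrogate LQR cost by gradient descent. They prove an $O(N^{-p})$ error bound, for every $p$, in the case of one uniform parameter and a small uncertainty set. Wan et al. [3] treat the truncation error as an additional bounded uncertainty. On the other hand, projection can destroy stability [4]. Pulch and Augustin [5] give a stable plant whose surrogates are numerically unstable at orders $0$ through $10$, and they restore stability by a parameter-dependent change of coordinates. Evangelisti and Pfifer [6] recommend quadrature in place of projection. These works leave open which plants admit a convergent surrogate, and how large the order must be.

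This paper answers both questions by examining the basis polynomials of highest degree. Truncated multiplications fail to commute on these polynomials, and the defect moves degree from one variable to another. The degrees therefore behave like the registers of a computer. There are three contributions.

- A necessary and sufficient condition is given for stability uniformly in the order. It implies geometric convergence of the cost (Theorem 1). With one parameter and rational polynomial data, it is decidable (Theorem 2).
- The set of orders at which the surrogate of a stable plant fails can be prescribed by a register machine (Theorem 3). As a result, convergence is undecidable for three uniform parameters with quadratic dependence, or five with affine dependence (Corollary 1).
- For three semicircle-distributed parameters, undecidability persists with a fixed eigenvalue gap (Theorem 4). With two uniform parameters, the cost can diverge although every surrogate has the same stability margin (Section V).

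Theorems 1 and 2 adapt the finite-section and limit-operator techniques of [7], [8]. The main new result is Theorem 3. Its approximate zero test, a race between a fast and a slow transition, is borrowed from stochastic chemical computation [9]. Undecidability is known for other problems in control [10] and for spectral gaps of many-body systems [11]. Here the stability of the plant is evident, and the undecidability comes entirely from the approximation.

Section II formulates the problem, and Section III derives the criterion. Section IV proves undecidability. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations

$\|\cdot\|$ is the Hilbert space norm or the induced operator norm. The spectral radius is $\rho(\cdot)$, and $\operatorname{sa}(\cdot)$ is the largest real part of a spectral value. For $\alpha\in\mathbb Z^d$, write $|\alpha|=\sum_j\alpha_j$. Unit vectors are $e_j$, and matrix units are $E_{pq}$. Constants $C>0$ and $\theta\in(0,1)$ may change between lines. They may depend on the plant and the gain, but never on $N$.

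### B. Orthonormal Polynomials and Galerkin Projection

**Assumption 1.** The parameters $\xi_1,\dots,\xi_d$ are independent. Each has a density on $[-1,1]$ that is positive almost everywhere. The matrices $A(\xi)$ and $B(\xi)$ are real analytic near $\Xi=[-1,1]^d$.

The orthonormal polynomials of each parameter satisfy a recurrence

$$\xi\varphi_k=a_{k+1}\varphi_{k+1}+b_k\varphi_k+a_k\varphi_{k-1},\qquad a_0=0 .$$

Under Assumption 1, Rakhmanov's theorem [12] gives $a_k\to1/2$ and $b_k\to0$. For the uniform distribution,

$$b_k=0,\qquad 4a_k^2-1=\frac1{4k^2-1}. \tag{1}$$

Let $\varphi_\alpha$, $\alpha\in\mathbb Z_+^d$, be the product basis. Let $\Pi_N$ be the orthogonal projection onto the span of $\{\varphi_\alpha:|\alpha|\le N\}$. The span of $\{\varphi_\alpha:|\alpha|=N\}$ is called the *top layer*. For a scalar or matrix function $f$, write

$$[f]=\Pi_Nf\,\Pi_N$$

for its Galerkin matrix. It satisfies $\|[f]\|\le\sup_\Xi\|f\|$.

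### C. LQR and Its Surrogate

Consider

$$\dot x=A(\xi)x+B(\xi)u,\qquad u=-Kx,\qquad x(0)=x_0\sim\mathcal N(0,I_n),$$

with $x_0$ independent of $\xi$. Let $A_c=A-BK$, and let $\mathcal S$ be the set of gains for which $A_c(\xi)$ is Hurwitz on all of $\Xi$. For $Q,R\succ0$, the cost is

$$\mathcal J(K)=\mathbb E\int_0^\infty x^\top(Q+K^\top RK)x\,dt\in(0,\infty].$$

The order-$N$ surrogate, as in [1], [2], is

$$\dot{\hat x}=\mathcal A_N(K)\hat x,\qquad \mathcal A_N(K)=[A_c],\qquad \hat x(0)=x_0\varphi_0 .$$

Its cost $\hat{\mathcal J}_N(K)$ is obtained by replacing $x$ with $\hat x$. The surrogate design problem is

$$\hat{\mathcal J}_N^*=\inf_{K\in\hat{\mathcal S}_N}\hat{\mathcal J}_N(K),\qquad \hat{\mathcal S}_N=\{K:\mathcal A_N(K)\text{ is Hurwitz}\},$$

where $\inf\emptyset=\infty$. The argument $K$ is omitted when it is fixed.

## III. Stability and Convergence of the Surrogate Model

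### A. An Exact Criterion

Let $\mathcal E_0$ be multiplication by $A_c$ on the square-integrable functions of $\xi$. Its spectrum is the union of the spectra of $A_c(\xi)$ over $\Xi$.

For $j=1,\dots,d$, define the *edge operator* $\mathcal E_j$ as follows. Replace $\xi_j$ by $\cos\tau$, with $\tau$ uniform on $[0,2\pi]$. Replace the polynomials in $\xi_j$ by the functions $e^{\mathrm i\alpha_j\tau}$, $\alpha_j\in\mathbb Z$. Then compress multiplication by $A_c$ to the basis functions indexed by

$$\Lambda_j=\{\alpha\in\mathbb Z^d:\ \alpha_i\ge0\text{ for }i\ne j,\ |\alpha|\le0\}.$$

This operator describes $\mathcal A_N$ near the index $Ne_j$. Set

$$\mathcal E=\mathcal E_0\oplus\dots\oplus\mathcal E_d,\qquad \sigma(K)=\operatorname{sa}(\mathcal E).$$

**Theorem 1.** Let Assumption 1 hold.

(a) There exist $N_0$ and $C,\gamma>0$ with $\|e^{t\mathcal A_N(K)}\|\le Ce^{-\gamma t}$ for all $t\ge0$ and $N\ge N_0$ if and only if $\sigma(K)<0$. In that case, $K\in\mathcal S$ and

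$$|\hat{\mathcal J}_N(K)-\mathcal J(K)|\le C\theta^N,\qquad N\ge N_0 .$$

(b) Suppose $\mathcal J$ has a global minimizer $K^*$ with $\sigma(K^*)<0$. Then $\hat{\mathcal J}_N^*\to\mathcal J(K^*)$. Any sequence $K_N\in\hat{\mathcal S}_N$ with $\hat{\mathcal J}_N(K_N)-\hat{\mathcal J}_N^*\to0$ is bounded, and its cluster points minimize $\mathcal J$.

*Proof.* *Step 1: Stability.* Lemma 2 in Appendix I gives $\|e^{t\mathcal A_N}\|\to\|e^{t\mathcal E}\|$ for every $t$. Since $\mathcal E$ is bounded, $t^{-1}\log\|e^{t\mathcal E}\|\to\sigma(K)$ as $t\to\infty$. Hence uniform stability implies $\sigma(K)\le-\gamma$, and in all cases

$$\limsup_N\operatorname{sa}(\mathcal A_N)\le\sigma(K). \tag{2}$$

Conversely, if $\sigma(K)<0$, then $\|e^{t_0\mathcal A_N}\|\le1/2$ for some $t_0$ and all large $N$. Since $\|\mathcal A_N\|$ is bounded, uniform stability follows. The resolvents are then uniformly bounded on the imaginary axis, so Lemma 1 gives the error bound.

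*Step 2: Boundedness of the gains.* Part (a) gives $\limsup\hat{\mathcal J}_N^*\le\mathcal J(K^*)$. Suppose $\hat{\mathcal J}_N(K)\le h$, and let $U(t)$ map $x_0$ to the zeroth coefficient of $\hat x(t)$. From $\dot{\hat x}=[A]\hat x-[B]K\hat x$, we obtain $\int_0^\infty\|\dot U\|^2dt\le C_1h$, with $C_1$ independent of $K$ and $N$. Thus $\|U(t)-I\|\le1/2$ for $t\le1/(4C_1h)$. The control cost on this interval gives

$$h\ge\frac{\lambda_{\min}(R)\|K\|^2}{16C_1h}.$$

Therefore $(K_N)$ is bounded.

*Step 3: Cluster points.* Let $K_N\to\bar K$ along a subsequence. Then $\mathcal A_N(K_N)\Pi_N$ converges strongly to $\mathcal E_0(\bar K)$, so the costs converge on every finite horizon. Letting the horizon increase gives

$$\mathcal J(K^*)\le\mathcal J(\bar K)\le\liminf\hat{\mathcal J}_N(K_N)\le\mathcal J(K^*).$$

This holds for every convergent subsequence, which proves (b). ∎

**Remark 1.** The small-uncertainty assumption of [1] yields a single matrix $P\succ0$ with $A_c^\top P+PA_c\prec0$ on $\Xi$. This inequality survives compression, so $\sigma(K)<0$. Theorem 1 therefore covers the setting of [1, Theorem 2] and improves its rate from algebraic to geometric.

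### B. Systems with One Parameter

For $d=1$, reversing the indices shows that $\mathcal E_1$ is the block Toeplitz operator with symbol $A_c(\cos\tau)$. In particular, $\sigma(K)$ does not depend on the density of $\xi$.

**Theorem 2.** Let Assumption 1 hold with $d=1$, and let $K\in\mathcal S$.

(a) $\limsup_N\operatorname{sa}(\mathcal A_N)<0$ if and only if $\sigma(K)<0$.

(b) If $\sigma(K)>0$, then a fixed neighborhood of $K$ is disjoint from $\hat{\mathcal S}_N$ for all large $N$.

(c) If $A_c$ is polynomial with rational coefficients, an algorithm decides whether $\sigma(K)<0$.

*Proof.* A block Toeplitz operator is Fredholm when its symbol is continuous and everywhere invertible [7, Ch. 6]. Hence $s-\mathcal E_1$ is Fredholm on a half-plane $\operatorname{Re}s>-\delta$ that avoids the spectrum of $\mathcal E_0$. It is invertible for large $s$. By the analytic Fredholm theorem, the spectrum of $\mathcal E$ in this half-plane consists of isolated eigenvalues of $\mathcal E_1$.

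*Step 1: Edge eigenvalues attract surrogate eigenvalues.* Suppose $\sigma(K)\ge0$. Take an eigenvalue $\lambda$ with real part $\sigma(K)$, and a small circle around it. Each point $s$ of the circle lies in the unbounded component of the resolvent set. Runge's theorem therefore gives a polynomial $p$ with $\|I-(s-\mathcal E)p(\mathcal E)\|<1/2$. By Lemma 2 and compactness, $\|(s-\mathcal A_N)^{-1}\|\le C$ on the circle for all large $N$.

Suppose infinitely many $\mathcal A_N$ had no eigenvalue inside the circle. The maximum principle would give $\|(\lambda-\mathcal A_N)^{-1}\|\le C$ for these $N$. The strong convergence in Lemma 2 would then give $\|(\lambda-\mathcal E_1)v\|\ge\|v\|/C$ for all $v$, a contradiction. Together with (2), this proves (a).

Perturbations of norm less than $1/C$ preserve the number of eigenvalues inside the circle. Since $\|\mathcal A_N(K')-\mathcal A_N(K)\|\le\sup_\Xi\|B\|\,\|K'-K\|$, part (b) follows.

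*Step 2: A finite test.* Let $m\ge1$ bound the degree of $A_c$, and set

$$M_s(z)=z^m\big(A_c((z+z^{-1})/2)-sI\big).$$

A square-summable sequence with generating function $v(z)$ lies in $\ker(\mathcal E_1-s)$ exactly when $r=M_sv$ is a polynomial of degree less than $m$. For $\operatorname{Re}s\ge0$, the determinant of $M_s$ has no zero on the unit circle. The rational function $M_s^{-1}r$ lies in the Hardy space exactly when it is bounded on the unit disc.

Hence $\sigma(K)\ge0$ if and only if there exist $s$ with $\operatorname{Re}s\ge0$, a vector polynomial $r\ne0$ of degree less than $m$, and $c>0$ such that

$$\|\operatorname{adj}(M_s(z))\,r(z)\|^2\le c\,|\det M_s(z)|^2\quad\text{for all }|z|\le1 .$$

This is a first-order sentence over the real numbers, and such sentences are decidable [13]. ∎

## IV. Undecidability of the Surrogate Convergence

### A. Simulation of Register Machines

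**Definition 1.** A *token machine* has $d\ge2$ registers and a finite state set $\mathcal Q$ containing distinct states $q_0$ and $q_*$. A configuration is a pair $(q,\alpha)$, where $\alpha_i$ is the number of tokens in register $i$. Each state $q\ne q_*$ carries an instruction $(i,j,q',q'')$ with $i\ne j$:

> If $\alpha_i>0$, move one token from register $i$ to register $j$ and go to $q'$. Otherwise, go to $q''$.

The machine stops in state $q_*$. It *accepts* $N$ if the run from $c_0=(q_0,Ne_d)$ reaches $c_*=(q_*,Ne_d)$.

The following theorem shows that any such machine can dictate the orders at which the surrogate fails.

**Theorem 3.** From a token machine with $d$ registers, one can compute a matrix $A(\xi)$ of rational-coefficient polynomials of degree at most two in $d$ independent uniform parameters, such that the following hold for $K=0$ and $Q=I$.

(a) For every $\xi\in\Xi$, all eigenvalues of $A(\xi)$ lie in $[-3/2,-1/2]$.

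(b) If the machine accepts $N\ge1$, then $\mathcal A_N$ has a positive eigenvalue and $\hat{\mathcal J}_N=\infty$.

(c) For every other $N\ge1$, $\mathcal A_N$ is Hurwitz and $|\hat{\mathcal J}_N-\mathcal J|\le C\theta^N$.

Alternatively, $A(\xi)$ can be taken affine in $d+2$ independent uniform parameters. The conclusions then hold for $N\ge3$, with acceptance of $N-2$ in place of $N$.

*Proof.* *Step 1: The projection defect moves tokens.* Let $X_i=[\xi_i]$ and

$$Z_{ij}=[\xi_i\xi_j]-X_iX_j=\Pi_N\xi_i(I-\Pi_N)\xi_j\Pi_N .$$

These matrices vanish below the top layer. For $|\alpha|=N$ and $i\ne j$, the recurrence gives

$$Z_{ij}\varphi_\alpha=a_{\alpha_i}a_{\alpha_j+1}\varphi_{\alpha-e_i+e_j},\qquad Z_{jj}\varphi_\alpha=a_{\alpha_j+1}^2\varphi_\alpha . \tag{3}$$

Pass to the monic basis $\psi_\alpha=\gamma_\alpha\varphi_\alpha$, where $\gamma_\alpha=\prod_j\prod_{l=1}^{\alpha_j}a_l$. In this basis, $Z_{ij}\psi_\alpha=a_{\alpha_i}^2\psi_{\alpha-e_i+e_j}$. By (1) and Wallis's product,

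$$1\le2^{|\alpha|}\gamma_\alpha\le(\pi/2)^{d/2}. \tag{4}$$

The change of basis therefore has bounded condition number on the top layer.

Fix an integer $k$ with $2k\ge d+\log_2(32d|\mathcal Q|)$, and define

$$M_{ij}=Z_{ij}Z_{jj},\qquad D_{ij}=Z_{ji}Z_{ij},\qquad H=\prod_{j=1}^d(4Z_{jj}-I)^{2k}.$$

On the top layer,

$$M_{ij}\psi_\alpha=r_{ij}(\alpha)\psi_{\alpha-e_i+e_j},\qquad D_{ij}\psi_\alpha=r_{ij}(\alpha)\psi_\alpha,\qquad H\psi_\alpha=\kappa(\alpha)\psi_\alpha, \tag{5}$$

where $r_{ij}(\alpha)=a_{\alpha_i}^2a_{\alpha_j+1}^2$. By (1) and $\prod_j(\alpha_j+1)\ge N+1$,

$$\begin{gathered}r_{ij}(\alpha)=0\ \text{ if }\alpha_i=0,\qquad r_{ij}(\alpha)\in[\tfrac1{16},\tfrac13]\ \text{ otherwise},\\ (2N+2)^{-4dk}\le\kappa(\alpha)\le(N+1)^{-2k}.\end{gathered} \tag{6}$$

*Step 2: The transition matrix.* Put $D_*=d^{-1}\sum_{i<d}D_{id}$. With $(i,j,q',q'')$ denoting the instruction of $q$, define

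$$\begin{aligned}F={}&\sum_{q\ne q_*}\Big(E_{qq}\otimes(I-D_{ij}-H^2)+E_{q'q}\otimes M_{ij}(I-H)+E_{q''q}\otimes H^2(I-H)\Big)\\&+E_{q_*q_*}\otimes(I-D_*-H^2)+2E_{q_0q_*}\otimes H^2(I-H).\end{aligned} \tag{7}$$

The branch to $q''$ is always open, but it is much slower than a token move. Each instruction loses a fraction $\kappa$ of the mass, and acceptance nearly doubles the mass.

Write $F_N$ for the value of (7) at order $N$. If every $Z_{ij}$ is replaced by zero, then $H=I$ and (7) vanishes. This has two consequences. First, $F_N$ is zero below the top layer. Second, replacing each $[f]$ in (7) by the number $f(\xi)$ gives $F(\xi)=0$.

*Step 3: The plant.* Lemma 3 in Appendix II converts (7) into a block-cyclic quadratic matrix $G(\xi)$ with $L$ blocks. It is nilpotent for every $\xi$, because $F(\xi)=0$. Let $b$ be the unit vector of $q_0$ in block $0$, and define the plant by

$$\dot y=(-1+\xi_d/2)\,y,\qquad \dot w=(-I+G(\xi))\,w+b\,y. \tag{8}$$

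Its eigenvalues are $-1$ and $-1+\xi_d/2$, which proves (a).

*Step 4: Accepted orders.* Start the surrogate from $y(0)=1$ and $w(0)=0$. Its Laplace transform satisfies

$$\hat y(s)=(s+1-X_d/2)^{-1}\varphi_0 .$$

This vector is a combination of $\varphi_{le_d}$, $0\le l\le N$. The Neumann series shows that all these coefficients are positive for $s>0$. By Lemma 3, block $0$ of $\hat w$ is

$$\hat w_0(s)=(s+1)^{-1}\big(I-(s+1)^{-L}F_N\big)^{-1}\big(e_{q_0}\otimes\hat y(s)\big). \tag{9}$$

The only top-layer component of $e_{q_0}\otimes\hat y(s)$ is at $c_0$. By Lemma 4(b), the $c_0$ component of (9) has a pole at some $s>0$. Hence $\mathcal A_N$ has a positive eigenvalue, and this response is not square integrable. This proves (b).

*Step 5: Other orders.* Lemma 4(c), (4) and Lemma 3 give $\sum_{t\ge0}\|[G]^t\|\le CN^C$. For $\operatorname{Re}s\ge0$ we have $|s+1|\ge1$, so

$$\|(s+1-[G])^{-1}\|\le CN^C,\qquad \|(s+1-X_d/2)^{-1}\|\le2 .$$

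The block-triangular matrix $\mathcal A_N$ is therefore Hurwitz, and its resolvent on the imaginary axis is polynomially bounded in $N$. Lemma 1 gives (c).

*Step 6: Affine dependence.* Add parameters with indices $\mu=d+1$ and $\nu=d+2$. Let $P$ be the projection onto the top layer. That layer is a direct sum, over $m=\alpha_\mu+\alpha_\nu$, of tensor products. The first factor holds $N-m$ tokens in $d$ registers, and the second holds $m$ tokens in two registers.

For $i,j\le d$, the operator $T_{ij}=PX_jX_iP$ acts on the first factor by

$$T_{ij}\psi_\alpha=a_{\alpha_i}^2\psi_{\alpha-e_i+e_j}.$$

Let $F'$ be (7) on the top layer, now with

$$M_{ij}=T_{ij},\qquad D_{ij}=T_{ii},\qquad H=\prod_{j\le d}(4T_{jj}-P)^{2k}.$$

Conditions (5) and (6) hold with $N-m$ in place of $N$ whenever $N-m\ge1$. When $N-m=0$, we have $F'=0$.

It remains to replace $P$ by a polynomial in the $X_i$. The commutator

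$$S=X_\nu X_\mu-X_\mu X_\nu=Z_{\mu\nu}-Z_{\nu\mu}$$

vanishes below the top layer. On the second factor it is skew-symmetric and tridiagonal, with entries $\pm a_la_{m+1-l}$ for $1\le l\le m$. For $m=1$, $\|S\|^2=1/9$. For $m\ge2$, $\|S\|^2\le4a_1^2a_2^2=16/45$.

Let $\mathcal W$ be the part of the top layer with $\alpha_\mu=\alpha_\nu=1$. On $\mathcal W$, $S^2=-(8/45)I$. Define

$$\Omega=I-\big(I+\tfrac{45}8S^2\big)^2,\qquad \Theta=\tfrac32\,\Omega\,(X_\mu^2+X_\nu^2)\,\Omega .$$

Then $0\preceq\Omega\preceq P$, and $\Omega=I$ on $\mathcal W$. The matrix $\frac32P(X_\mu^2+X_\nu^2)P$ is diagonal, with top-layer entries $\frac32(a_{\alpha_\mu}^2+a_{\alpha_\nu}^2)$. These equal $1$ on $\mathcal W$ and are at most $9/10$ elsewhere. Consequently,

$$\Theta=I\ \text{ on }\mathcal W,\qquad \|\Theta|_{\mathcal W^\perp}\|\le9/10 .$$

Since $\Theta$ acts on the second factor, it commutes with each $T_{ij}$, and $\Theta X_jX_i\Theta=\Theta^2T_{ij}$. Choose an integer $p\ge14$ larger than twice the degree of $F'$ in the $T_{ij}$. Then $F=\Theta^pF'$ is a matrix of polynomials in $X_1,\dots,X_{d+2}$. It vanishes when the $X_i$ are replaced by numbers, because then $S=0$. Lemma 3 now gives an affine nilpotent $G(\xi)$.

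On $\mathcal W$, the matrix $F_N$ is the transition matrix of Lemma 4 for $N-2$ tokens. On $\mathcal W^\perp$, Lemma 4(a), (4) and $(9/10)^{14}<1/4$ give $\|F_N^t\|\le CN^C2^{-t}$.

Finally, add the state $\dot y_1=-y_1+\xi_\mu y$, and replace $by$ in (8) by $b\xi_\nu y_1$. The vector $\hat y$ in (9) becomes $(s+1)^{-1}X_\nu X_\mu\hat y$. Its only component in $\mathcal W$ is at the initial configuration, and this component is positive for $s>0$. Steps 3–5 then apply unchanged. ∎

### B. Consequences for LQR

A two-counter program uses increments and decrements with a zero test, starting from empty counters. Its halting problem is undecidable [14, Ch. 14]. The proof stores the registers $r_1,r_2,\dots$ of an arbitrary program in the number $2^{r_1}3^{r_2}\cdots$. By first adding a register that counts steps, we may restrict attention to programs that either halt or have unbounded counters. The supremum $s_*$ of the sum of the counters is then finite exactly when the program halts.

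A property is *semidecidable* if some algorithm halts on exactly the instances that have it.

**Corollary 1.** Consider LQR instances with rational data, constant $B$, $Q=I$, $R=1$ and $0\in\mathcal S$. Let $A(\xi)$ be quadratic in three, or affine in five, independent uniform parameters. In either class, none of the following properties is semidecidable, and neither is its negation:

1. $\mathcal A_N(0)$ is Hurwitz for all large $N$.
2. $\hat{\mathcal J}_N(0)\to\mathcal J(0)$.
3. $\hat{\mathcal S}_N\ne\emptyset$ for all large $N$.
4. $\hat{\mathcal J}_N^*\to\inf_K\mathcal J(K)$.

Moreover, no computable function of the data bounds the least $N\ge3$ with $\hat{\mathcal S}_N\ne\emptyset$. This remains true if the bound is required only on instances where the convergence in property 4 is geometric.

*Proof.* Simulate a two-counter program with registers $1$ and $2$, using register $3$ as a reservoir. An increment takes a token from the reservoir, and a decrement returns one. An increment from an empty reservoir is an *overflow*. It occurs exactly when $N<s_*$.

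Construct two machines. The first accepts upon halting and loops upon overflow. The second accepts upon overflow and loops upon halting. Both return all tokens to register $3$ before accepting. They accept the sets $\{N\ge s_*\}$ and $\{N<s_*\}$, respectively.

Apply Theorem 3 to each machine, and append a decoupled controlled state $\dot z=-z+u$. At an accepted order, no gain stabilizes the surrogate and every gain has infinite surrogate cost. At every other order covered by Theorem 3, the feedback $u=-(\sqrt2-1)z$ is optimal for both the plant and the surrogate, and the optimal values differ by at most $C\theta^N$.

Thus properties 1–4 hold for the first instance exactly when the program does not halt. They fail for the second instance exactly when it does not halt. Non-halting is not semidecidable, which proves the first claim.

For the second instance of a halting program, the least feasible order $N\ge3$ is at least $s_*$. Given a computable bound on this order, one could run the program until it halts or its counter sum exceeds the bound. This would decide halting. ∎

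In particular, no algorithmically checkable family of certificates, such as a hierarchy of matrix inequalities, certifies exactly the convergent instances.

The decisive eigenvalues in Theorem 3 are close to the imaginary axis at high orders. The next result has a fixed gap. It shows that the property decided in Theorem 2 becomes undecidable with three parameters.

**Theorem 4.** Let $\xi_1,\xi_2,\xi_3$ be independent with the semicircle density $\frac2\pi\sqrt{1-\xi^2}$. Consider quadratic matrices $A(\xi)$ with rational coefficients whose eigenvalues all equal $-1$ for every $\xi$, and let $K=0$. No algorithm distinguishes between the following two cases, even when one of them is known to hold:

- $\operatorname{sa}(\mathcal A_N)\le-1/2$ for all $N$.
- $\operatorname{sa}(\mathcal A_N)\ge1$ for all large $N$.

*Proof.* Here $b_k=0$, and $a_k=1/2$ for $k\ge1$. By (3), $4Z_{ij}$ moves a token with weight one. The matrix $4Z_{11}-16Z_{ji}Z_{ij}$ projects onto the top-layer indices with $\alpha_i=0$.

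Simulate a two-counter program as above, looping upon overflow. Upon halting, pass through three *heavy* states. They move all tokens from register $3$ to $1$, then from $1$ to $3$, and then from $2$ to $3$. Afterward, return to $q_0$. Give heavy states the weight $w_q=32$ and all other states the weight $w_q=1/16$. Set

$$F=\sum_qw_q\Big(E_{q'q}\otimes4Z_{ij}+E_{q''q}\otimes(4Z_{11}-16Z_{ji}Z_{ij})\Big).$$

Lemma 3 with $L=4$ gives a plant $A=-I+G$ with $G(\xi)$ nilpotent. Since $F_N$ is nonnegative, $\rho(F_N)$ is one of its eigenvalues, so $\operatorname{sa}(\mathcal A_N)=\rho(F_N)^{1/4}-1$.

Each configuration has exactly one successor. Hence $\rho(F_N)$ is the largest geometric mean of the weights on a cycle. A cycle containing a heavy state must traverse all three in order, and so passes through $c_0$.

If the program does not halt, no such cycle exists, and $\rho(F_N)\le1/16$. If it halts, then for $N\ge s_*$ the cycle through $c_0$ has a fixed number of light steps and at least $N$ heavy steps. Thus $\rho(F_N)\to32>16$. ∎

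## V. Illustrative Examples

Both examples use uniform parameters and are evaluated analytically.

### A. A Hidden Constraint with One Parameter

Let

$$A(\xi)=\begin{bmatrix}-1&16\xi&16\\-\xi&-1&0\\\xi^2&0&-1\end{bmatrix},\qquad B=R=I,\qquad Q=\delta I .$$

The matrix $A+I$ is block cyclic as in Lemma 3, with $L=2$ and $F=16Z_{11}$. Every realization has all its eigenvalues at $-1$, whereas $\operatorname{sa}(\mathcal A_N(0))=4a_{N+1}-1>1$.

The surrogate problem is feasible, since large multiples of $I$ stabilize it. However, (2) and Theorem 2(b) exclude a fixed neighborhood of $K=0$ at all high orders. For every gain, the control cost alone gives

$$\mathcal J(K)\ge\frac{\|K\|^2}{2(\sup_\Xi\|A\|+\|K\|)} .$$

Every high-order surrogate design therefore has true cost bounded below independently of $\delta$, while $\mathcal J(0)=O(\delta)$. The loss factor is unbounded as $\delta\to0$.

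### B. Divergence of Stable Surrogates with Two Parameters

Take $K=0$, $Q=I$ and

$$\begin{aligned}\dot y&=(-1+\xi_2/2)y,&\dot w_0&=-w_0+128(\xi_2w_1+w_2)+y,\\ \dot w_1&=-w_1-\xi_1w_0,&\dot w_2&=-w_2+\xi_1\xi_2w_0 .\end{aligned}$$

This is (8) with $L=2$ and $F=128Z_{21}$. Both $F(\xi)$ and $F_N$ are nilpotent. Hence the plant and all its surrogates have their eigenvalues in $[-3/2,-1/2]$.

For $N\ge1$, equations (3) and (9) show that the coefficient of $\varphi_{(N,0)}$ in $\hat w_0(s)$ is

$$\frac{64^N(a_1\cdots a_N)^3}{(s+1)^{2N+1}\prod_{l=0}^N(s+1-t_l/2)},$$

where $t_l\in(-1,1)$ are the Gauss–Legendre nodes. For $s=\mathrm i\omega$ with $|\omega|\le1$, its modulus is at least $2^{N-3/2}$. Parseval's identity gives

$$\hat{\mathcal J}_N\ge\frac{4^N}{8\pi},\qquad\text{although }\mathcal J<\infty .$$

With one parameter, Theorems 1 and 2 rule out this behavior.

## VI. Conclusions

Under Assumption 1, uniform stability of the high-order total-degree surrogates is characterized by the plant and its edge operators. With one parameter and rational polynomial data, the condition can be tested. With three uniform parameters entering quadratically, or five entering affinely, eventual stability and convergence of the LQR cost are undecidable, and the required order has no computable bound.

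The plants used for undecidability are specially constructed, so the result does not describe typical applications. The obstruction lies in evaluating a fixed gain, and it is therefore present whichever optimizer is used. Decidability with two parameters, and with three or four affine parameters, is left open.

## Appendix I. Supporting Lemmas for Theorem 1

**Lemma 1.** Let Assumption 1 hold and $K\in\mathcal S\cap\hat{\mathcal S}_N$. Put $\Gamma_N=\sup_{\omega\in\mathbb R}\|(\mathrm i\omega-\mathcal A_N)^{-1}\|$. Then

$$\big|\hat{\mathcal J}_N(K)^{1/2}-\mathcal J(K)^{1/2}\big|\le C(1+\Gamma_N)\theta^N .$$

*Proof.* Fix a unit initial state. The transform $x=(\mathrm i\omega-A_c(\xi))^{-1}x_0$ extends to a product of Bernstein ellipses independent of $\omega$, where it is bounded by $C/(1+|\omega|)$. Truncating its Chebyshev series at total degree $N$ gives

$$\|(I-\Pi_N)x\|\le\frac{C\theta^N}{1+|\omega|}.$$

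The surrogate transform $\hat x$ satisfies

$$(\mathrm i\omega-\mathcal A_N)(\Pi_Nx-\hat x)=\Pi_NA_c(I-\Pi_N)x .$$

Hence $\|x-\hat x\|\le C(1+\Gamma_N)\theta^N/(1+|\omega|)$. Parseval's identity and the triangle inequality complete the proof. ∎

**Lemma 2.** Under Assumption 1, extend $\mathcal A_N$ by zero. It converges strongly to $\mathcal E_0$, and, after its indices are translated by $-Ne_j$, to $\mathcal E_j$. For every entire function $p$,

$$\lim_N\|p(\mathcal A_N)\|=\|p(\mathcal E)\| .$$

*Proof.* All these operators are compressions of multiplication operators, and their norms are at most $\sup_\Xi\|A_c\|$. By uniform approximation, we may assume that $A_c$ and $p$ are polynomials. The matrices are then banded. Their entries are sums of products of entries of powers of the Jacobi matrices.

By Rakhmanov's theorem, the entries of the $l$th power of a Jacobi matrix converge along each diagonal to the Fourier coefficients of $\cos^l\tau$. Translation by $-Ne_j$ maps the index set of $\mathcal A_N$ onto $\Lambda_j\cap\{\alpha_j\ge-N\}$. The entries whose original indices satisfy $\alpha_j\ge N/(2d)$ differ from those of $\mathcal E_j$ by $o(1)$, uniformly. This gives strong convergence to $\mathcal E_j$. Convergence to $\mathcal E_0$ follows from $\Pi_N\to I$. Consequently, $\liminf\|p(\mathcal A_N)\|\ge\|p(\mathcal E)\|$.

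For the reverse bound, let $W=p(\mathcal A_N)^*p(\mathcal A_N)$. Partition $\mathbb Z^d$ into cubes of side $\ell$, and keep only the diagonal blocks of $W$. Averaging over translations of the partition multiplies the entry $W_{\alpha\beta}$ by $\prod_i(1-|\alpha_i-\beta_i|/\ell)_+$. Since $W$ is banded, this changes it by at most $C/\ell$ in norm. Therefore

$$\|p(\mathcal A_N)\|^2\le\sup_v\|p(\mathcal A_N)v\|^2+C/\ell,$$

where $v$ ranges over unit vectors supported in a single cube.

Enlarge that cube by $\deg p\cdot\deg A_c$ in every direction. If it contains no index with $|\alpha|>N$, then $p(\mathcal A_N)v=p(\mathcal E_0)v$. Otherwise, for large $N$, some $j$ satisfies $\alpha_j\ge N/(2d)$ throughout the enlarged cube. In that case $\|p(\mathcal A_N)v\|\le\|p(\mathcal E_j)\|+o(1)$, uniformly in $v$. Let $N\to\infty$ and then $\ell\to\infty$. ∎

## Appendix II. Supporting Lemmas for Theorem 3

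The first lemma is a form of the standard linearization of noncommutative polynomials. Any matrix of polynomials in Galerkin matrices can be written, after padding with $[1]=I$, as

$$F=\sum_hC_h\otimes[f_{h,L}]\cdots[f_{h,1}],\qquad L\ge2 .$$

Let $F_N$ be its value at order $N$. Let $F(\xi)$ be its value when each $[f]$ is replaced by $f(\xi)$.

**Lemma 3.** Suppose the square matrices $C_h$ are rational and the $f_{h,l}$ are monomials of degree at most $m$. One can compute a rational-coefficient polynomial matrix $G(\xi)$ of degree at most $m$, with blocks numbered $0,\dots,L-1$, such that:

(a) The nonzero eigenvalues of $[G]$ are exactly the $L$th roots of the nonzero eigenvalues of $F_N$. The same relation holds between $G(\xi)$ and $F(\xi)$.

(b) The $(0,0)$ block of $(\lambda-[G])^{-1}$ is $\lambda^{-1}(I-\lambda^{-L}F_N)^{-1}$.

(c) $\sum_{t\ge0}\|[G]^t\|\le C\sum_{t\ge0}\|F_N^t\|$.

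*Proof.* Let $G_1$ be the block column with entries $f_{h,1}I$. Let $G_l=\operatorname{diag}_h(f_{h,l}I)$ for $1<l<L$. Let $G_L$ be the block row with entries $f_{h,L}C_h$. Then

$$[G_L]\cdots[G_1]=F_N,\qquad G_L(\xi)\cdots G_1(\xi)=F(\xi).$$

Let $G$ map block $l-1$ to block $l$, modulo $L$, by $G_l$. The rest of the proof uses only these two factorizations.

The matrix $[G]^L$ is block diagonal. Its blocks are cyclic rearrangements of the product, so they have the same nonzero eigenvalues as $F_N$. Also, $[G]$ is similar to $e^{2\pi\mathrm i/L}[G]$. The same argument applies to $G(\xi)$, which proves (a).

The Neumann series gives (b) for large $\lambda$, and hence as an identity of rational functions. For $t\ge L$, every nonzero block of $[G]^t$ consists of $F_N^{\lfloor t/L\rfloor-1}$ and fewer than $2L$ further bounded factors. This gives (c). ∎

**Lemma 4.** Let $N\ge1$ and $2k\ge d+\log_2(32d|\mathcal Q|)$. Suppose (5) and (6) hold. Regard (7) as a matrix $F$ indexed by the configurations with $N$ tokens, in the basis $e_q\otimes\psi_\alpha$.

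(a) $F$ is nonnegative, and its column sums are at most $2$.

(b) If $N$ is accepted, the $(c_0,c_0)$ entry of $(I-zF)^{-1}$ has a pole in $(0,1)$.

(c) Otherwise, $\sum_{t\ge0}\|F^t\|\le CN^C$.

*Proof.* For a configuration $c$, let $\kappa$ be the corresponding entry of $H$. Let $r$ be the entry of $D_{ij}$, or of $D_*$ if the state is $q_*$. Put $\ell=r+\kappa^2$. By (6),

$$\kappa\le\frac1{32d|\mathcal Q|(N+1)^d},\qquad r=0\ \text{ or }\ 2\kappa\le r\le\tfrac13 . \tag{10}$$

Column $c$ contains a holding weight $1-\ell$. If the state is not $q_*$, it also contains the weight $(1-\kappa)r$ for the token move and $(1-\kappa)\kappa^2$ for the branch to $q''$. If the state is $q_*$, it contains the weight $2(1-\kappa)\kappa^2$ leading to $q_0$. In that state, $r=0$ exactly when $c=c_*$. This proves (a).

*Step 1: Acceptance produces growth.* Let $c_0,\dots,c_T=c_*$ be the run. Its configurations are distinct, so $T+1\le|\mathcal Q|(N+1)^d$. Let $w_t$ be the weight from $c_t$ to its successor, where $c_*$ is followed by $c_0$. By (10),

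$$w_t/\ell_t\ge1-2\kappa_t\quad(t<T),\qquad w_T/\ell_T=2(1-\kappa_T).$$

The paths that go once around this cycle, with arbitrary holding, have generating function

$$g(z)=\prod_{t=0}^T\frac{zw_t}{1-z(1-\ell_t)} .$$

By (10), $g(1)\ge2(1-2\sum_t\kappa_t)>1$. Hence $g(z_0)=1$ for some $z_0\in(0,1)$. The series $\sum_tz^t(F^t)_{c_0c_0}$ dominates $\sum_mg(z)^m$ for $z\in(0,1)$, so it diverges at $z_0$. A power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem). This series represents a rational function, so the singularity is a pole, which proves (b).

*Step 2: Non-acceptance gives a linear Lyapunov function.* Set $v(c)=1$ for configurations visited by the run from $c_0$, and $v(c)=2$ for all others. In particular, $v(c_*)=2$. Let $\Delta(c)=v(c)-\sum_{c'}v(c')F_{c'c}$. There are five cases.

- The state is not $q_*$, and $c$ is not visited. Then $\Delta\ge2\kappa\ell$.
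- The state is not $q_*$, $c$ is visited, and $r=0$. The branch to $q''$ follows the run, so $\Delta=\kappa^3$.
- The state is not $q_*$, $c$ is visited, and $r>0$. The token move follows the run, so $\Delta\ge\ell-(1-\kappa)(r+2\kappa^2)\ge\kappa(r-\kappa)$.
- $c=c_*$. Its successor is $c_0$, so $\Delta=2\kappa^2-2(1-\kappa)\kappa^2=2\kappa^3$.
- The state is $q_*$, and $c\ne c_*$. Then $r\ge2\kappa$ and $\Delta\ge\ell-4\kappa^2$.

In every case, $\Delta\ge\kappa^3\ge\delta_N:=(2N+2)^{-12dk}$. Thus $v^\top F\le(1-\delta_N/2)v^\top$ entrywise, and the column sums of $F^t$ are at most $2(1-\delta_N/2)^t$. The dimension is at most $|\mathcal Q|(N+1)^d$, so summing over $t$ gives (c). ∎
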